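# A Short Convergence Proof for Adaptive Tolling in Markov Decision Process Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markov decision process (MDP) congestion game with an $\alpha$-strongly convex potential and affine constraints $Ay\le b$ on its population distribution. An operator who does not know the congestion costs can adjust tolls in proportion to the constraint violation of approximate equilibria. Li et al. bounded the dual suboptimality of the resulting average toll, using the smoothness of the dual function and the theory of inexact oracles. We give a shorter, self-contained proof that uses neither. It follows the toll *before* projection, and consists of two elementary inequalities and a telescoping sum. The proof covers every constant step size up to $\alpha/\|A\|^2$, twice the earlier limit. It also halves the coefficient of the equilibrium error, to a value that cannot be lowered. When the dual function has a maximizer, the same calculation bounds the average constraint violation and the error of the average distribution. The last bound replaces one of Li et al. that fails as stated.

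## 1 Introduction

MDP congestion games describe large populations of self-interested players who share stochastic dynamics and congestion costs [2]. Tolls can steer such a population into a prescribed constraint set [7]. Li, Yu, Miguel, Calderone, Ratliff and Açıkmeşe [8] showed that suitable tolls can be learned without a model of the costs. The operator posts a toll, observes an approximate equilibrium, and corrects the toll by the observed violation.

Their main theorem assumes an $\alpha$-strongly convex potential, constraints $Ay\le b$, and a constant step size $\gamma\le\alpha/(2\|A\|^2)$. It states that

$$
d(\tau^\star)-d(\bar\tau^k)\le\frac1k\Big(\frac1{2\gamma}\|\tau^0-\tau^\star\|^2+2E^k\Big).\tag{1}
$$

Here $d$ is the dual function, $\tau^\star$ is the minimum toll, $\bar\tau^k$ is the average toll, and $E^k$ is the accumulated equilibrium error. Their proof identifies the gradient of $d$ and shows that it is Lipschitz. It then derives upper and lower models of $d$ from an approximate equilibrium, and inserts these into the analysis of projected gradient ascent.

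**Contributions.** We prove (1) without differentiating $d$ or building models of it. The only analytic input is that a strongly convex function grows quadratically away from its minimizer, and we need this for just one toll. Under the same assumptions on the game, the argument gives (1) with $E^k$ in place of $2E^k$, for all $\gamma\le\alpha/\|A\|^2$. An example shows that the new coefficient of $E^k$ is optimal. When $d$ has a maximizer, we also obtain 1) the constraint violation bound of [8] with a smaller constant, and 2) a valid replacement for its bound on the average distribution.

Section 2 discusses earlier proofs. Sections 3 and 4 define the game and its tolled version. Section 5 states the results, and Section 6 gives the example. The whole proof of the main theorem is in Appendices A.1 and A.2.

## 2 Literature Overview

The tolling algorithm is an inexact form of Uzawa's dual ascent method [1]. The closest earlier proofs of bounds like (1) are those of Devolder, Glineur and Nesterov [5] and of Necoara and Nedelcu [10, Lemma 2.2, Theorem 2.4], which [8] follows; see also [11]. They convert an approximate minimizer of the Lagrangian into an inexact first-order oracle for a smooth dual function. This conversion doubles the smoothness constant and at least doubles the error. Our proof omits it. On the other hand, [10] allows nonlinear constraints and variable step sizes, which we do not consider.

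Yu and Neely [13] bound the primal objective and the constraint violation without the descent lemma, for step sizes up to the limit used here. They note that their analysis tolerates inexact updates. Their rate for the dual function [13, Lemma 8], however, assumes exact minimizers and relies on smoothness. The same is true of the recent treatment of Uzawa's method in [9, Section 3].

Several of our ingredients are classical. The square expanded in Lemma 1 is the one in the textbook convergence proof for Uzawa's method [3]. For exact equilibria, that lemma amounts to a standard inequality for smooth concave functions [12, Theorem 2.1.5]. Working with the iterate before projection is familiar from operator splitting, for instance in Davis and Yin [4]. Bounding the average violation by the last multiplier is also standard [6,10,13]. What we add is the pairing of Lemmas 1 and 2. Both hold regardless of how accurate the equilibria are, and their sum telescopes directly to the dual suboptimality.

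## 3 MDP Congestion Game

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Vector inequalities and $[x]_+=\max\{x,0\}$ are taken coordinatewise. Superscripts on $\tau,x,y,\epsilon,E$ and $R$ are iteration indices.

The game has finitely many states $s$ and actions $a$, and times $t=0,\dots,T$. Let $p\ge0$ be the initial distribution. Let $P_{tss'a}$ be the probability of moving from $s'$ to $s$ under action $a$ at time $t$. The feasible population distributions form the set

$$
\mathcal Y=\Big\{y\ge0\ \Big|\ \sum_a y_{0sa}=p_s,\quad \sum_a y_{t+1,sa}=\sum_{s',a}P_{tss'a}\,y_{ts'a}\ \ \text{for all } s \text{ and } t<T\Big\}.
$$

We use only that $\mathcal Y$ is nonempty, compact and convex. The congestion costs form a vector $\ell(y)$.

**Assumption 1.** The costs have a potential $F$, with $\nabla F=\ell$, that is $\alpha$-strongly convex on $\mathcal Y$ for some $\alpha>0$:

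$$
F(y')\ge F(y)+\ell(y)^\top(y'-y)+\tfrac\alpha2\|y'-y\|^2,\qquad y,y'\in\mathcal Y .
$$

The condition $\nabla\ell\succeq\alpha I$ of [8] implies this inequality. The MDP Wardrop equilibrium is the minimizer of $F$ over $\mathcal Y$ [2].

## 4 Tolls and approximate equilibria

The operator wants to enforce $C$ affine constraints $Ay\le b$, where $A\neq0$. A toll $\tau\in\mathbb R^C_+$ changes the costs to $\ell(y)+A^\top\tau$. The tolled potential, its minimum and the tolled equilibrium are

$$
L(y,\tau)=F(y)+\tau^\top(Ay-b),\qquad d(\tau)=\min_{y\in\mathcal Y}L(y,\tau),\qquad y_\tau=\operatorname*{argmin}_{y\in\mathcal Y}L(y,\tau).
$$

The dual function $d$ is concave, because it is a minimum of affine functions. In [8], the minimum toll is characterized as the maximizer of $d$ over $\mathbb R^C_+$.

Since $y_\tau$ is a minimizer over a convex set, $\nabla_yL(y_\tau,\tau)^\top(y-y_\tau)\ge0$ for all $y\in\mathcal Y$. Assumption 1 therefore gives the growth bound

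$$
L(y,\tau)-d(\tau)\ge\tfrac\alpha2\|y-y_\tau\|^2,\qquad y\in\mathcal Y.\tag{2}
$$

**Definition 1** (Approximate equilibrium [8]). For $\epsilon\ge0$, a distribution $y\in\mathcal Y$ is an *$\epsilon$-equilibrium* for the toll $\tau$ if

$$
L(y,\tau)\le d(\tau)+\epsilon.\tag{3}
$$

## 5 Convergence of the tolling algorithm

**Algorithm 1** (from [8]). Fix $\tau^0\in\mathbb R^C_+$ and a step size $\gamma>0$. For $j=0,1,\dots$:

1. Observe any $\epsilon^j$-equilibrium $y^j$ for the toll $\tau^j$.
2. Set $x^j=\tau^j+\gamma(Ay^j-b)$ and $\tau^{j+1}=[x^j]_+$.

For $k\ge1$, the average toll, average distribution and accumulated error are

$$
\bar\tau^k=\frac1k\sum_{j=1}^{k}\tau^j,\qquad \bar y^k=\frac1k\sum_{j=0}^{k-1}y^j,\qquad E^k=\sum_{j=0}^{k-1}\epsilon^j .
$$

**Theorem 1.** *Let Assumption 1 hold and let $0<\gamma\le\alpha/\|A\|^2$. For every $k\ge1$ and every $\tau^\star\in\mathbb R^C_+$,*

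$$
d(\tau^\star)-d(\bar\tau^k)\le\frac1k\Big(\frac1{2\gamma}\|\tau^0-\tau^\star\|^2+E^k\Big).\tag{4}
$$

The proof is in Appendix A.2. Taking $\tau^\star$ to be the minimum toll gives (1), since $E^k\ge0$.

**Remark 1.** The proof in [8] compares $y^j$ with the exact equilibrium $y_{\tau^j}$, and then passes from $\tau^j$ to $\tau^{j+1}$ by smoothness. Merging these two estimates costs a factor of two in both the step size and the error. We compare $y^j$ directly with the fixed distribution $y_{\tau^\star}$, so there is nothing to merge.

The remaining results require $\tau^\star$ to be optimal.

**Corollary 1.** *Let Assumption 1 hold, let $0<\gamma\le\alpha/\|A\|^2$, and let $\tau^\star$ maximize $d$ over $\mathbb R^C_+$. For every $k\ge1$,*

$$
\big\|[A\bar y^k-b]_+\big\|\le\frac1{\gamma k}\Big(\|\tau^\star\|+\|\tau^0-\tau^\star\|+\sqrt{2\gamma E^k}\Big).\tag{5}
$$

The proof is in Appendix A.3. The corresponding bound in [8] has $2\sqrt{\gamma E^k}$ as its last term.

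**Theorem 2.** *Under the hypotheses of Corollary 1, the distribution $y^\star=y_{\tau^\star}$ satisfies $Ay^\star\le b$, and for every $k\ge1$,*

$$
\|\bar y^k-y^\star\|^2\le\frac{\|\tau^0-\tau^\star\|^2+4\gamma E^k}{\gamma k\,\big(\tfrac32\alpha-\gamma\|A\|^2\big)}.\tag{6}
$$

The proof is in Appendix A.4. If $\gamma\le\alpha/(2\|A\|^2)$, the denominator is at least $\alpha\gamma k$.

**Remark 2.** For $\gamma\le\alpha/(2\|A\|^2)$, the bound on $\|\bar y^k-y^\star\|^2$ stated in [8, Section 5] is

$$
\frac{\alpha}{2\gamma k}\max\Big\{\tfrac12\|\tau^0\|^2+2E^k,\ \ \|\tau^\star\|^2+\|\tau^\star\|\,\|\tau^0-\tau^\star\|+2\sqrt{\gamma E^k}\Big\}.\tag{7}
$$

Section 6 shows that this bound can fail. Theorem 2 is therefore a replacement for (7), not a proof of it. It has the same order, $(1+E^k)/k$. The example does not affect (1).

## 6 A Two-Action Example

Take one state, one time step, two actions and unit mass, so that $\mathcal Y=\{y\in\mathbb R^2_+ : y_1+y_2=1\}$. Let $F(y)=\frac\alpha2\|y\|^2$ and impose $y_1\le\frac14$, so that $\|A\|=1$. For $0\le\tau\le\alpha$,

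$$
y_\tau=\Big(\frac12-\frac{\tau}{2\alpha},\ \frac12+\frac{\tau}{2\alpha}\Big),\qquad d(\tau)=\frac\alpha4+\frac\tau4-\frac{\tau^2}{4\alpha}.
$$

The minimum toll is $\tau^\star=\alpha/2$, with $y^\star=(\frac14,\frac34)$. Start from $\tau^0=0$.

**Sharpness of the error term.** We have $L(y^\star,0)-d(0)=\alpha/16$, so $y^\star$ is an $(\alpha/16)$-equilibrium for the zero toll. If the players return $y^\star$ in every round, the constraint holds with equality and the toll stays at zero. Then, for every $k$ and every $\gamma$,

$$
d(\tau^\star)-d(\bar\tau^k)=\frac\alpha{16}=\frac{E^k}{k}.
$$

Letting $k\to\infty$ shows that the coefficient of $E^k$ in (4) cannot be less than one.

**Failure of (7).** Now take exact equilibria, $\gamma=\alpha/2$ and $k=1$. Then $\bar y^1=(\frac12,\frac12)$ and $\|\bar y^1-y^\star\|^2=\frac18$. The expression (7) equals $\alpha^2/2$, which is smaller whenever $\alpha<\frac12$.

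## 7 Conclusion

For a strongly convex potential, affine constraints and a constant step size, the convergence theorem of [8] follows from one expanded square and one coordinatewise comparison. This proof permits twice the step size and gives the optimal coefficient of the equilibrium error. We have not determined the best coefficient of the initial-distance term in (4).

## A Appendix

Throughout, Assumption 1 holds and $0<\gamma\le\alpha/\|A\|^2$. Fix $\tau^\star\in\mathbb R^C_+$ and put

$$
y^\star=y_{\tau^\star},\qquad x^\star=\tau^\star+\gamma(Ay^\star-b),\qquad R^j=\|x^j-x^\star\|^2 .
$$

Note that $L(y^\star,\tau^\star)=d(\tau^\star)$.

### A.1 The two halves of a toll update

**Lemma 1** (Step). *If $y\in\mathcal Y$, $\tau\in\mathbb R^C_+$ and $x=\tau+\gamma(Ay-b)$, then*

$$
\|x-x^\star\|^2\le\|\tau-\tau^\star\|^2+2\gamma\big(L(y,\tau)-L(y^\star,\tau)\big).
$$

*Proof.* Square $x-x^\star=(\tau-\tau^\star)+\gamma A(y-y^\star)$, and write the cross term using the definition of $L$:

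$$
\begin{aligned}
\|x-x^\star\|^2={}&\|\tau-\tau^\star\|^2+2\gamma\big(L(y,\tau)-L(y^\star,\tau)\big)\\
&-2\gamma\big(L(y,\tau^\star)-L(y^\star,\tau^\star)\big)+\gamma^2\|A(y-y^\star)\|^2 .
\end{aligned}\tag{A.1}
$$

By (2), the second line is at most $-\gamma(\alpha-\gamma\|A\|^2)\|y-y^\star\|^2\le0$. ∎

**Lemma 2** (Projection). *If $x\in\mathbb R^C$ and $\tau=[x]_+$, then*

$$
\|\tau-\tau^\star\|^2\le\|x-x^\star\|^2+2\gamma\big(L(y^\star,\tau)-d(\tau^\star)\big).
$$

*Proof.* Since $\tau^\star_i\ge0$, each $\tau_i$ lies between $x_i$ and $\tau^\star_i$. Hence $|\tau_i-x_i^\star|\le\max\{|x_i-x^\star_i|,\,|\tau^\star_i-x^\star_i|\}$. Squaring and summing gives $\|\tau-x^\star\|^2-\|\tau^\star-x^\star\|^2\le\|x-x^\star\|^2$. Because $x^\star-\tau^\star=\gamma(Ay^\star-b)$, the left side expands as

$$
\|\tau-x^\star\|^2-\|\tau^\star-x^\star\|^2=\|\tau-\tau^\star\|^2-2\gamma\big(L(y^\star,\tau)-d(\tau^\star)\big).\tag{A.2}
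$$

This proves the lemma. ∎

### A.2 Proof of Theorem 1

Lemma 1, together with $L(y^0,\tau^0)\le d(\tau^0)+\epsilon^0\le L(y^\star,\tau^0)+\epsilon^0$, gives

$$
R^0\le\|\tau^0-\tau^\star\|^2+2\gamma\epsilon^0 .
$$

For $j\ge1$, add Lemma 1 at $(y^j,\tau^j)$ to Lemma 2 at $x^{j-1}$. The terms $\|\tau^j-\tau^\star\|^2$ and $L(y^\star,\tau^j)$ cancel, and (3) gives

$$
R^j\le R^{j-1}+2\gamma\big(L(y^j,\tau^j)-d(\tau^\star)\big)\le R^{j-1}+2\gamma\big(d(\tau^j)-d(\tau^\star)+\epsilon^j\big).
$$

Neither side of (4) depends on $y^k$ or $\epsilon^k$, so we may take $y^k=y_{\tau^k}$ and $\epsilon^k=0$. Summing over $j=1,\dots,k$ yields

$$
0\le R^k\le\|\tau^0-\tau^\star\|^2+2\gamma E^k-2\gamma\sum_{j=1}^k\big(d(\tau^\star)-d(\tau^j)\big).
$$

By concavity, $\sum_{j=1}^k d(\tau^j)\le k\,d(\bar\tau^k)$. Dividing by $2\gamma k$ gives (4). ∎

### A.3 Proof of Corollary 1

From now on $\tau^\star$ maximizes $d$. For any $\tau\in\mathbb R^C_+$, apply Lemma 1 with $y=y_\tau$. Using $L(y_\tau,\tau)=d(\tau)\le d(\tau^\star)$ and the identity (A.2), which holds for every $\tau$, we get

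$$
0\le\|\tau-\tau^\star\|^2+2\gamma\big(d(\tau^\star)-L(y^\star,\tau)\big)=\|\tau-x^\star\|^2-\|\tau^\star-x^\star\|^2 .
$$

So $\tau^\star$ is the point of $\mathbb R^C_+$ nearest to $x^\star$, that is, $\tau^\star=[x^\star]_+$. Since $[\cdot]_+$ is nonexpansive,

$$
\|\tau^{j+1}-\tau^\star\|^2\le R^j.\tag{A.3}
$$

Lemma 1 and $L(y^j,\tau^j)\le L(y^\star,\tau^j)+\epsilon^j$ give $R^j\le\|\tau^j-\tau^\star\|^2+2\gamma\epsilon^j$. By induction, $\|\tau^k-\tau^\star\|^2\le\|\tau^0-\tau^\star\|^2+2\gamma E^k$, and therefore

$$
\|\tau^k\|\le\|\tau^\star\|+\|\tau^0-\tau^\star\|+\sqrt{2\gamma E^k}.
$$

Summing $\gamma(Ay^j-b)\le\tau^{j+1}-\tau^j$ over $j<k$ gives $\gamma k(A\bar y^k-b)\le\tau^k-\tau^0\le\tau^k$. As $\tau^k\ge0$, it follows that $\gamma k\,\|[A\bar y^k-b]_+\|\le\|\tau^k\|$. This proves (5). ∎

### A.4 Proof of Theorem 2

From $\tau^\star=[x^\star]_+\ge x^\star$ we obtain $Ay^\star\le b$. Next, apply (2) twice at the toll $\tau^j$, and then (3):

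$$
\begin{aligned}
\tfrac\alpha4\|y^j-y^\star\|^2&\le\tfrac\alpha2\|y^j-y_{\tau^j}\|^2+\tfrac\alpha2\|y^\star-y_{\tau^j}\|^2\\
&\le L(y^j,\tau^j)+L(y^\star,\tau^j)-2d(\tau^j)\\
&\le L(y^\star,\tau^j)-L(y^j,\tau^j)+2\epsilon^j .
\end{aligned}
$$

Use this in the first line of (A.1), and bound the second line by $-\gamma(\alpha-\gamma\|A\|^2)\|y^j-y^\star\|^2$ as before. With (A.3), the result is

$$
\|\tau^{j+1}-\tau^\star\|^2\le\|\tau^j-\tau^\star\|^2+4\gamma\epsilon^j-\gamma\big(\tfrac32\alpha-\gamma\|A\|^2\big)\|y^j-y^\star\|^2 .
$$

Sum over $j=0,\dots,k-1$. The convexity bound $k\|\bar y^k-y^\star\|^2\le\sum_{j<k}\|y^j-y^\star\|^2$ then gives (6). ∎
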